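# One-Shot Coresets: The Case of an Unknown Metric

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering objective consists of a distance and the power to which it is raised. One-shot coresets let the user choose the power after the data has been summarized, but they still fix the distance in advance. Can the distance be left open as well? We show that it can. For fixed $p$, every data set in $\mathbb R^d$ has a weighted subset of $d^{O(k)}/\varepsilon^2$ points that preserves the cost of all sets of $k$ centers *after every linear transformation of the data*. The size is independent of the number of points, of their precision, and of the condition number of the transformation. A size of $\binom dk$ is necessary. If features may only be rescaled or dropped, the exponent falls from $\Theta(k)$ to $\log_2k+O(1)$, which is again optimal.

## 1 Introduction

A coreset is a small weighted subset of the data on which every candidate solution has nearly the same cost as on the full data. Its guarantee covers the objective for which it was built, yet that objective is often chosen only after the data has been explored. Bachem, Lucic and Lattanzi [3] therefore asked for one summary that is good for all $k$-clustering problems at once. They constructed such *one-shot coresets* for all powers $p\in[1,p_{max}]$ of a given distance.

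The choice of the distance matters at least as much as the choice of the power. Practitioners standardize features, discard some, project onto a subspace, or learn a Mahalanobis metric. Each of these steps replaces $x$ by $Ax$ for some matrix $A$, and each voids the guarantee of an ordinary coreset. Some objectives even optimize over $A$. For example, the determinant criterion of Friedman and Rubin [12] amounts to $k$-Means under the best $A$ of determinant one.

It is not evident that any small summary can survive all these choices. A matrix may magnify a direction in which the data hardly varies and erase all other directions, so a point that looks redundant can come to carry the entire cost. Moreover, a matrix of rank one turns $k$-clustering into the fitting of $k$ parallel hyperplanes. The known coresets for fitting hyperplanes require bounded integer inputs, and their size is at least exponential in $d$.

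**Our contributions.** For every fixed power $p$, we

1. prove that one coreset of size $\min\{d^{O(k)},k^{O(d)}\}/\varepsilon^2$ is valid under all linear maps, for arbitrary real inputs,

2. construct much smaller coresets for all rescalings and subsets of the features, and

3. prove lower bounds which show that the optimal size for linear maps and constant $\varepsilon$ is $d^{\Theta(k)}$ when $k\le\sqrt d$, and $k^{\Theta(d)}$ when $k\ge d^2$.

With $h=\lfloor\log_2(k+1)\rfloor$, the sizes are as follows.

| Chosen after summarizing | Upper bound | Lower bound |
|---|---|---|
| Feature weights | $(kd)^{h+O(1)}/\varepsilon^2$ | $\binom dh$ |
| A linear map | $\min\{d^{O(k)},k^{O(d)}\}/\varepsilon^2$ | $\max\{\binom dk,(k/d)^{d/4}\}$ |
| Any norm | $(k/\varepsilon)^{O(d)}$ | $2^{\Omega(d)}$ |

For fixed $k$, the first row is attained in polynomial time. The second row is our main result, and we do not know how to attain it in polynomial time. We also give a near-linear time algorithm for linear maps, whose output has size $d^{O(2^k)}/\varepsilon^2$ up to a factor near-logarithmic in the number of points.

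## 2 Background and Related Work

**$k$-clustering with an unknown metric.** Throughout, $k,d\ge2$, $p\ge1$ and $\varepsilon,\delta\in(0,1)$. The data set $\mathcal X\subset\mathbb R^d$ has $n$ points with weights $w(x)>0$. A *query* consists of a seminorm $N$ and a nonempty set $Q\subset\mathbb R^d$ of at most $k$ centers. Its cost is

$$\phi^p_{\mathcal X}(N,Q)=\sum_{x\in\mathcal X}w(x)\operatorname{dist}_N(x,Q)^p,\qquad \operatorname{dist}_N(x,Q)=\min_{q\in Q}N(x-q).$$

On the real line we write $\operatorname{dist}$ for the usual distance. The family $\mathcal N_{lin}$ consists of the seminorms $v\mapsto\|Av\|_2$ for arbitrary matrices $A$. The subfamily $\mathcal N_{diag}$ uses diagonal matrices only, and $\mathcal N_{all}$ contains every seminorm.

**Definition 1** (One-shot coreset for a family of metrics). *A weighted subset $\mathcal C$ of $\mathcal X$ is an $\varepsilon$-coreset for $\mathcal N$ with power $p$ if, for every query with $N\in\mathcal N$,*

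$$|\phi^p_{\mathcal X}(N,Q)-\phi^p_{\mathcal C}(N,Q)|\le\varepsilon\,\phi^p_{\mathcal X}(N,Q).$$

By continuity, allowing only invertible matrices gives the same notion.

**Sensitivity sampling.** Following [16, 10], the *sensitivity* of $x$ for $\mathcal N$ is

$$\sigma(x)=\sup_{N\in\mathcal N,\,Q}\frac{w(x)\operatorname{dist}_N(x,Q)^p}{\phi^p_{\mathcal X}(N,Q)}.$$

Here and below, $0/0=0$. The *total sensitivity* is $\sum_x\sigma(x)$. Any upper bound on $\sigma$ yields a coreset through Algorithm 1.

---

**Algorithm 1** SAMPLING

**Require:** $\mathcal X$, a function $s\ge\sigma$, $m$

1. $S\leftarrow\sum_x s(x)$.
2. Draw $m$ points independently, each equal to $x$ with probability $s(x)/S$.
3. **return** the sample, giving each draw of $x$ the weight $w(x)S/(m\,s(x))$.

---

**Lemma 1.** *Algorithm 1 returns an $\varepsilon$-coreset with probability at least $1-\delta$ if*

$$m\ge\frac{CS}{\varepsilon^2}\Big(V\log(2S)+\log\frac1\delta\Big),$$

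*where $C$ is an absolute constant. Here $V=dk\log k$ for $\mathcal N_{diag}$, $V=d^2k\log k$ for $\mathcal N_{lin}$, and $V=dJk\log(Jk)$ for the seminorms $\max_{j\le J}|u_j(v)|$ with linear functionals $u_j$.*

The proof is standard and is given in Appendix A. The work of this paper lies in bounding the total sensitivity.

**Coresets.** For a fixed Euclidean metric there are coresets of size independent of $n$ and $d$; see [6, 14]. Simultaneous guarantees are known over powers [3] and over ordered weighted objectives [5], in both cases for one fixed metric.

Varying metrics arise in Gaussian mixtures. The coresets of Lucic et al. [18] are polynomial in $d$ but depend on the range of the eigenvalues. Feldman, Kfir and Wu [9] allow any eigenvalue ratio. Their coresets are exponential in $d$ and require points on a bounded integer grid.

The closest bounds come from projective clustering. Har-Peled [13] showed that covering real points in $\mathbb R^3$ by two slabs admits no small coreset. For integer points in $[-\Delta,\Delta]^d$, coresets were obtained in [8, 20, 19]. The size stated by Tukan et al. [19] for $j$-dimensional flats is $(j^3\log(d\Delta))^{O(jk)}\log n$, and hyperplanes have $j=d-1$. These works let each cluster have its own shape. Our results show that when the clusters share one metric, $\Delta$ and $n$ disappear from the bound and the dependence on $d$ becomes polynomial.

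Cormode, Dickens and Woodruff [7] study frequency statistics on a set of features chosen after the data has been seen, and prove $2^{\Omega(d)}$ space lower bounds. Our lower bounds, like theirs, use binary vectors of constant weight.

**Functions on a grid.** Both upper bounds move the data to the grid $[k]^d$. A *subcube indicator of order at most $t$* is a function $y\mapsto\mathbf 1[y_i=a_i\text{ for all }i\in I]$ with $|I|\le t$. There are at most $R_t=(kd+1)^t$ of them. We write $\mathcal P_t$ for their linear span. Thus $\mathcal P_1$ consists of the sums of functions of one coordinate, and a product of functions from $\mathcal P_t$ and $\mathcal P_{t'}$ lies in $\mathcal P_{t+t'}$.

## 3 One-shot Coresets for Feature Weights

We begin with diagonal matrices, for which the coordinate axes provide the grid. Let $h=\lfloor\log_2(k+1)\rfloor$.

### 3.1 Coreset construction algorithm

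Algorithm 2 rounds each feature to $k$ values. A rounded point can carry much of the cost only if some function in $\mathcal P_h$ is nonzero on it and on little other weight. The algorithm detects such points by building a basis in random order, in the spirit of Karger's matroid sampling [15]. Let $\psi(y)$ be the vector of all subcube indicators of order at most $h$, evaluated at $y$.

---

**Algorithm 2** SENSITIVITY FOR FEATURE WEIGHTS

**Require:** $\mathcal X$, $k$, $p$, $\delta$

1. For each $i\in[d]$, compute a $2^p$-approximate $k$-clustering $g_{i,1},\dots,g_{i,k}$ of the $i$-th coordinates. Let $c_i(x)$ be the index of a center closest to $x_i$, let $e_i(x)=|x_i-g_{i,c_i(x)}|$, and let $E_i=\sum_xw(x)e_i(x)^p$.
2. $Y\leftarrow\{c(x):x\in\mathcal X\}\subseteq[k]^d$, with weights $W(y)=\sum_{c(x)=y}w(x)$.
3. For $j=1,\dots,r=\lceil6\ln\frac{n+1}\delta\rceil$, let each $y\in Y$ arrive at an independent exponential time of rate $W(y)$. Let $T_j(y)$ be the first time at which $\psi(y)$ lies in the span of the vectors $\psi(y')$ that have arrived.
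4. **return**
$$s(x)=k(16k)^pd^{|p/2-1|}\,w(x)\Big(\sum_i\frac{e_i(x)^p}{E_i}+\frac2r\sum_jT_j(c(x))\Big).$$

---

In Step 1 it suffices to choose the best centers among the data values, which dynamic programming does in polynomial time. Each repetition of Step 3 takes $O(nR_h^2+n\log n)$ operations by Gaussian elimination.

**Lemma 2.** *With probability at least $1-\delta$, the function $s$ returned by Algorithm 2 bounds the sensitivity for $\mathcal N_{diag}$, and*

$$\sum_xs(x)\le5k(16k)^pd^{|p/2-1|}(kd+1)^h.$$

**Theorem 1** (Feature weights). *For fixed $p$, Algorithms 2 and 1 compute, with probability at least $1-\delta$, an $\varepsilon$-coreset for $\mathcal N_{diag}$ of size $(kd)^{h+O(1)}\varepsilon^{-2}\log\frac2\delta$.*

The theorem follows from Lemmas 1 and 2, each applied with $\delta/2$. For $k$-Means with fixed $k$, Lemma 2 and Theorem 4 below show that the worst-case total sensitivity is exactly of order $d^h$.

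### 3.2 Analysis

*Proof of Lemma 2.* For $y\in Y$, let $\mu(y)$ be the least $W$-weight of the support of a function $P\in\mathcal P_h$ with $P(y)\ne0$. We first show that

$$\sigma(x)\le k(16k)^pd^{|p/2-1|}\,w(x)\Big(\sum_i\frac{e_i(x)^p}{E_i}+\frac1{\mu(c(x))}\Big).\tag{1}$$

*Rounding.* Fix a diagonal matrix $A$ and centers $Q$. Replacing $\|\cdot\|_2^p$ by $\|\cdot\|_p^p$ changes each point's share of the cost by a factor of at most $d^{|p/2-1|}$. We therefore work with

$$f(v)=\min_{q\in Q}\sum_ia_i|v_i-q_i|^p,\qquad a_i=|A_{ii}|^p,\qquad F=\sum_xw(x)f(x).$$

For $y\in Y$ let $\hat y=(g_{i,y_i})_i$, and write $\hat x$ for the rounded point that corresponds to $c(x)$. The $i$-th coordinates of $Q$ form a solution to the $i$-th problem in Step 1, so $\sum_ia_iE_i\le2^pF$. The triangle inequality then gives

$$\hat F:=\sum_yW(y)f(\hat y)\le4^pF,\qquad f(x)\le2^{p-1}\Big(2^pF\sum_i\frac{e_i(x)^p}{E_i}+f(\hat x)\Big).$$

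To obtain (1), it thus suffices to prove that, for $v=\hat x$ with $f(v)>0$,

$$\mu(c(x))\le k(2k)^p\hat F/f(v).\tag{2}$$

*One bit per center.* Let $q(y)$ be a center attaining $f(\hat y)$. Put $F_i=\sum_yW(y)|\hat y_i-q(y)_i|^p$, so that $\hat F=\sum_ia_iF_i$.

For each $q\in Q$ we have $\sum_ia_i|v_i-q_i|^p\ge f(v)$. Hence some coordinate $i$ satisfies $v_i\ne q_i$ and $|v_i-q_i|^p\ge F_if(v)/\hat F$. The $i$-th coordinates of the centers cut the interval between $v_i$ and $q_i$ into at most $k$ pieces. Let $\theta$ be the midpoint of the longest piece, and define $\beta_q(u)=\mathbf 1[u_i>\theta]$ for $u\in\mathbb R^d$.

Then $\beta_q(v)\ne\beta_q(q)$. Furthermore, $\beta_q(\hat y)\ne\beta_q(q(y))$ implies $|\hat y_i-q(y)_i|\ge|v_i-q_i|/(2k)$. The points $y$ for which this happens have total weight at most $(2k)^p\hat F/f(v)$.

Let $\beta=(\beta_q)_{q\in Q}$. The pattern $\beta(v)$ differs from the pattern of every center. Outside a set of weight at most $k(2k)^p\hat F/f(v)$, every $y$ has the pattern of its own center.

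*Interpolation.* The patterns of $v$ and of the centers form a set of at most $k+1$ binary strings. In any nonempty subset of them, one string can be singled out by fixing at most $h$ bits: repeatedly fix a nonconstant bit to its less frequent value. Hence the evaluations at these strings are linearly independent on the polynomials of degree at most $h$ (compare [11]).

Some such polynomial therefore equals $1$ at $\beta(v)$ and $0$ at the patterns of all centers. Each map $y\mapsto\beta_q(\hat y)$ lies in $\mathcal P_1$, so composing gives a function in $\mathcal P_h$. This function proves (2).

*Estimating $1/\mu$.* Suppose that $P\in\mathcal P_h$ and $P(y)\neq0$. Then $\psi(y)$ cannot be spanned before a point of the support of $P$ has arrived. So $\mu(y)T_j(y)$ stochastically dominates a standard exponential variable.

Next, $\sum_yW(y)T_j(y)$ is the integral over time of the weight outside the current span. This weight is also the rate at which the span grows. By memorylessness, the integral is a sum of $\dim\operatorname{span}\psi(Y)\le R_h$ independent standard exponential variables.

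A sum of $M$ such variables is below $M/2$ with probability at most $e^{-M/6}$, and above $2M$ with probability at most $e^{-M/6}$. By a union bound, with probability at least $1-\delta$,

$$\frac2r\sum_jT_j(y)\ge\frac1{\mu(y)}\quad\text{for all }y,\qquad\sum_yW(y)\,\frac2r\sum_jT_j(y)\le4R_h.$$

Together with (1) and $d\le R_h$, this proves both claims. $\square$

## 4 One-shot Coresets for All Linear Maps

For general matrices there are no preferred axes, and the clusters can no longer be told apart by a few coordinates. The following theorem is our main result.

**Theorem 2** (Linear maps). *Let $M=\min\{d^{Cpk},\,k^d(kd)^{Cp}\}$ for a suitable absolute constant $C$. Every weighted set $\mathcal X\subset\mathbb R^d$ has total sensitivity at most $M$ for $\mathcal N_{all}$, and it has an $\varepsilon$-coreset for $\mathcal N_{lin}$ of size at most $M/\varepsilon^2$.*

The guarantee extends to all powers and to all norms, as we show in Appendix C.

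**Corollary 1.** *Fix $p_{max}\geq 1$ and $p\geq1$.*

*(a) Every set of $n\geq3$ equally weighted points has a weighted subset of size*
$$\min\{d^{O(k)},k^{O(d)}\}\,\varepsilon^{-2}\log n\,\log\frac{\log n}\varepsilon$$
*that is an $\varepsilon$-coreset for $\mathcal N_{lin}$ with all powers in $[1,p_{max}]$ simultaneously.*

*(b) Every weighted set has an $\varepsilon$-coreset for $\mathcal N_{all}$ with power $p$ of size $(k/\varepsilon)^{O(d)}$.*

### 4.1 Coreset construction algorithm

The coresets of Theorem 2 are produced by Algorithm 1 from the sensitivities themselves. When speed matters, Algorithm 3 supplies weaker bounds.

Let $D=2^k-1$, and let $\Psi(x)$ be the vector of the $R=\binom{d+D}D$ monomials of degree at most $D$ in $x$. A *spanner* of a point set is a subset $Y$ of at most $R$ points such that $\Psi(x)$, for each point $x$ of the set, is a linear combination of $\Psi(Y)$ with coefficients in $[-2,2]$. By Awerbuch and Kleinberg [2], a spanner of $n'$ points can be found with $n'\operatorname{poly}(R)$ arithmetic operations.

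---

**Algorithm 3** SENSITIVITY FOR LINEAR MAPS

**Require:** equally weighted $\mathcal X$, $k$, $p$, $\delta$

1. For each $j=1,\dots,\lceil\log_2(2n)\rceil$, repeat $r=\lceil8\ln\frac n\delta\rceil$ times: assign the points independently and uniformly to $2^j$ buckets, and compute a spanner of each bucket.
2. $\pi_j(x)\leftarrow$ the fraction of the repetitions for $j$ in which $x$ belongs to a spanner.
3. **return** $s(x)=16\,\Gamma^p\sum_j2^{-j}\pi_j(x)$, where $\Gamma=4k^2R\,3^D$.

---

**Theorem 3** (Near-linear time). *For $n\geq3$ equally weighted points, Algorithms 3 and 1 compute, with probability at least $1-\delta$, an $\varepsilon$-coreset for $\mathcal N_{lin}$ of size $d^{O(p2^k)}\varepsilon^{-2}\log n\log\frac{\log n}\delta$. Algorithm 3 uses $d^{O(2^k)}n\log n\log\frac n\delta$ arithmetic operations.*

The proof is in Appendix B. There we also show how to reach the size of Theorem 2 by solving $(nk)^{O(d+k)}$ convex programs.

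### 4.2 Analysis

The proof of Theorem 2 has three steps. We first move the data to $[k]^d$, along axes chosen from the queries themselves. We then show that every large subset of the grid satisfies a relation with coefficients $\pm1$. The main step is to show that no point of such a relation can be much farther from the centers than all the others.

**Lemma 3.** *For every query $(N,Q)$ and point $x$, there is a linear functional $u$ with $|u|\le N$ and*
$$\operatorname{dist}(u(x),u(Q))\ge\operatorname{dist}_N(x,Q)/(2k^2).$$

*Proof.* We may assume that $\operatorname{dist}_N(x,Q)>0$. By the Hahn–Banach theorem, there are functionals $u_q$ with $|u_q|\le N$ and $u_q(x-q)=N(x-q)$. Let $u=\frac1k\sum_q\xi_qu_q$, where the $\xi_q$ are independent and uniform in $[-1,1]$. Then $|u|\le N$.

Given all coefficients other than $\xi_q$, the value $u(x-q)$ is uniform on an interval of length $2N(x-q)/k$. So $|u(x-q)|<N(x-q)/(2k^2)$ has probability at most $1/(2k)$. A union bound over $Q$ finishes the proof. $\square$

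For a set $Y\subseteq[k]^d$ with positive weights $W$, define the *grid sensitivity*

$$\tau(y)=\sup_{g\in\mathcal P_1,\;B\subset\mathbb R,\;1\le|B|\le k}\ \frac{W(y)\operatorname{dist}(g(y),B)^p}{\sum_{y'\in Y}W(y')\operatorname{dist}(g(y'),B)^p}.$$

Let $S_{grid}$ be the supremum of $\sum_y\tau(y)$ over all $Y$ and $W$. Clearly $1\le S_{grid}\le k^d$.

**Lemma 4.** *The total sensitivity of $\mathcal X$ for $\mathcal N_{all}$ is at most $(6k^2d)^pS_{grid}$.*

*Proof.* For a function $f$ on $\mathcal X$, write $\|f\|=(\sum_xw(x)|f(x)|^p)^{1/p}$. For each $x$, fix an arbitrary query $(N_x,Q_x)$ of positive cost, scaled so that its cost is $1$. It suffices to bound $\sum_xw(x)\operatorname{dist}_{N_x}(x,Q_x)^p$.

Let $u_x$ be given by Lemma 3, and put $B_x=u_x(Q_x)$. Since $|u_x|\le N_x$,

$$\|\operatorname{dist}(u_x(\cdot),B_x)\|\le1.\tag{3}$$

Among the functionals $u_x$, choose a basis $u_1,\dots,u_{d'}$ of their span that has maximum volume. Here $d'\le d$. By Cramer's rule, $u_x=\sum_i\lambda_{x,i}u_i$ with $|\lambda_{x,i}|\le1$.

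Let $b_{i,1},\dots,b_{i,k}$ be the centers that belong to $u_i$, repeated if necessary. For $v\in\mathcal X$, let $c_i(v)$ be the index of one closest to $u_i(v)$, and put $c_i(v)=1$ for $i>d'$. This defines a map $c:\mathcal X\to[k]^d$. Give $Y=c(\mathcal X)$ the weights $W(y)=\sum_{c(v)=y}w(v)$, and define

$$g_x(y)=\sum_{i\le d'}\lambda_{x,i}b_{i,y_i},\qquad e(v)=\sum_{i\le d'}|u_i(v)-b_{i,c_i(v)}|.$$

Then $g_x\in\mathcal P_1$, and $|u_x(v)-g_x(c(v))|\le e(v)$ for all $x$ and $v$. The error $e$ does not depend on $x$, and $\|e\|\le d$ by (3).

It follows that $(g_x,B_x)$ has cost at most $(d+1)^p$ on $Y$. Therefore

$$w(x)\operatorname{dist}(g_x(c(x)),B_x)^p\le(d+1)^p\,\frac{w(x)}{W(c(x))}\,\tau(c(x)).$$

Summed over $x$, the right-hand side is at most $(d+1)^pS_{grid}$. Minkowski's inequality now yields

$$\|x\mapsto\operatorname{dist}(u_x(x),B_x)\|\le\|e\|+(d+1)S_{grid}^{1/p}\le3d\,S_{grid}^{1/p}.$$

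Lemma 3 contributes the remaining factor $2k^2$. $\square$

Lemma 4 removes the dependence on $n$, but the bound $S_{grid}\le k^d$ is exponential in $d$. To improve it, we use a notion from design theory. A function $z:[k]^d\to\{-1,0,1\}$ is a *trade of strength $\ell$* if $\sum_yz(y)P(y)=0$ for all $P\in\mathcal P_\ell$. Since $\mathcal P_0$ contains the constants, the support of a trade is never a single point. From now on, let

$$t=128k,\qquad L=R_t^2=(kd+1)^{256k}.$$

The next lemma is the pigeonhole argument known from the Prouhet–Tarry–Escott problem.

**Lemma 5.** *Every set of $L$ points in $[k]^d$ contains the support of a nonzero trade of strength $t$.*

*Proof.* For each subset, record the sum over it of every subcube indicator of order at most $t$. There are at most $(L+1)^{R_t}$ records. Since $R_t^2+1<2^{R_t}$, this is less than $2^L$. Two distinct subsets thus have the same record, and the difference of their indicator functions is the trade. $\square$

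**Lemma 6.** *Let $z$ be a trade of strength $t$ whose support $Z$ has at most $L$ points. For all $x\in Z$, $g\in\mathcal P_1$ and $B\subset\mathbb R$ with $1\le|B|\le k$,*

$$\operatorname{dist}(g(x),B)\le L^8\max_{y\in Z\setminus\{x\}}\operatorname{dist}(g(y),B).$$

One would like to test $z$ against a single polynomial in $g$ that equals $1$ at $x$ and is small near all centers. However, the centers may lie at $k$ very different scales, and the polynomial that handles this in Appendix B has degree $2^k-1$.

Instead, we remove the clusters from the outside in. Each removal uses a polynomial that only approximates an indicator function. The sums involved are integers, so the approximation error vanishes and is not passed on to smaller scales.

*Proof.* Suppose that the inequality fails. Shift $g$ and $B$ so that $g(x)=0$. For $y\in Z\setminus\{x\}$, let $b(y)\in B$ be closest to $g(y)$, and put $b(x)=0$. With $\eta=\max_{y\in Z}|g(y)-b(y)|$, our assumption reads

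$$|b|>L^8\eta\qquad\text{for all }b\in B.\tag{4}$$

For $\rho>0$, let $z_\rho$ agree with $z$ on $\{y\in Z:|b(y)|\le\rho\}$ and vanish elsewhere. For a positive integer $m$, define

$$B(\rho,m)=\{b\in B:\rho L^{-8/m}<|b|\le\rho\}.$$

**Claim.** *Let $m\le2k$ and $|B(\rho,m)|\le m$. Then there is a radius $\rho'\in(0,\rho L^{-1/m}]$ with the following property: if $z_\rho$ is a trade of strength $\ell\ge2m$, then $z_{\rho'}$ is a trade of strength $\ell-2m$.*

*Choosing the radius.* Write $B'=B(\rho,m)$. If $B'$ is empty, then $\rho'=\rho L^{-1/m}$ gives $z_{\rho'}=z_\rho$. Otherwise rescale $g$ and $B$ so that $\rho=1$. Then (4) gives $\eta<L^{-8}$. Put $\gamma=L^{1/m}$, and note that

$$8m\le(kd+1)^{128}\le\gamma\le L,\qquad L\ge8^m,\qquad\eta\le\gamma^{-8}.$$

The open intervals of radius $2\gamma^{-2}$ around the numbers $|b|$, $b\in B'$, have total length at most $4m\gamma^{-2}\le\frac1{2\gamma}$. Hence they miss some $\rho'\in[\frac1{2\gamma},\frac1\gamma]$.

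*Approximating the indicator.* Following Hermite's interpolation formula, define

$$\omega(\zeta)=\zeta^m\prod_{b\in B'}(\zeta-b),\qquad P(v)=\frac1{2\pi i}\oint_{|\zeta|=\rho'}\frac{\omega(\zeta)-\omega(v)}{\omega(\zeta)\,(\zeta-v)}\,d\zeta.$$

Then $P$ is a polynomial of degree less than $2m$, and its coefficients are real by conjugation symmetry. For $|v|\ne\rho'$, Cauchy's formula gives

$$P(v)-\mathbf 1[|v|<\rho']=-\frac{\omega(v)}{2\pi i}\oint_{|\zeta|=\rho'}\frac{d\zeta}{\omega(\zeta)\,(\zeta-v)}.\tag{5}$$

On the circle, each of the at most $2m$ linear factors of $\omega$ has modulus at least $\gamma^{-2}$. So $|\omega(\zeta)|\ge L^{-4}$ there.

Let $y$ lie in the support of $z_1$, and let $v=g(y)$. There are two cases.

- If $b(y)\in B'$, then $|v|\le2$ and $|\omega(v)|\le2^m3^m\eta\le L^{-7}$.
- Otherwise $|b(y)|\le\gamma^{-8}$. Then $|v|\le2\gamma^{-8}$ and $|\omega(v)|\le(2\gamma^{-8})^m2^m\le L^{-7}$.

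In both cases, $|b(y)|$ differs from $\rho'$ by at least $2\gamma^{-2}$. Thus $v$ lies on the same side of the circle as $b(y)$, at distance at least $\gamma^{-2}$ from it. Since $\rho'\gamma^2\le L$, equation (5) implies

$$\big|P(g(y))-\mathbf 1[|b(y)|\le\rho']\big|\le L^{-7}\cdot L^4\cdot\rho'\gamma^2\le L^{-2}.\tag{6}$$

*Using integrality.* Suppose that $z_1$ has strength $\ell$, and let $\chi$ be a subcube indicator of order at most $\ell-2m$. Then $\chi\cdot(P\circ g)\in\mathcal P_\ell$, so $\sum_yz_1(y)\chi(y)P(g(y))=0$. By (6),

$$\Big|\sum_yz_{\rho'}(y)\chi(y)\Big|\le|Z|\,L^{-2}<1.$$

The sum is an integer, so it is zero. This proves the claim.

*Removing all centers.* Call the passage from $\rho$ to $\rho'$ an *$m$-cut*, and say that it *costs* $2m$. Call $b\in B$ *alive* while $|b|\le\rho$. We start from $\rho=\max_{b\in B}|b|$, where $z_\rho=z$. As long as some center is alive, we run the following phase.

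1. Lower $\rho$ to the largest modulus of an alive center, which does not change $z_\rho$. Set $m=1$.
2. If $|B(\rho,m)|>m$, double $m$. Otherwise make an $m$-cut.
3. Repeat Step 2 until $16$ cuts have been made with the same value of $m$.

We double $m$ only when $m<k$. Hence $m<2k$ throughout, and the phase ends. If $m^*$ is the final value of $m$, the phase costs at most

$$16\cdot2\,(1+2+4+\dots+m^*)<64m^*.$$

The phase removes more than $m^*/2$ alive centers. For $m^*=1$, the first cut removes the outermost one. For $m^*>1$, let $\rho_0$ be the radius at the last doubling. The set $B(\rho_0,m^*/2)$ then held more than $m^*/2$ alive centers, all of modulus greater than $\rho_0L^{-16/m^*}$. The $16$ subsequent cuts bring the radius down to at most $\rho_0L^{-16/m^*}$, which removes all of them.

All phases together thus cost less than $128k=t$. Applying the claim to each cut in turn shows that the final $z_\rho$ is a trade. No center is alive at that point, so its support is $\{x\}$. This is a contradiction. $\square$

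It remains to turn Lemma 6 into a sensitivity bound. We use a weighted form of the layering argument of Varadarajan and Xiao [20].

*Proof of Theorem 2.* Let $Y\subseteq[k]^d$ have weights $W$. Process its points in order of non-increasing weight. Put each point $y$ into the first of the layers $Y_1,Y_2,\dots$ that, together with $y$, supports no nonzero trade of strength $t$. An empty layer always qualifies. By Lemma 5, each layer has fewer than $L$ points.

Let $y\in Y_j$, and fix $g$ and $B$. For each $i<j$, the point $y$ was rejected from $Y_i$. So there is a trade of strength $t$ whose support consists of $y$ and of points of $Y_i$ that weigh at least $W(y)$. Lemma 6 provides a point $y^{(i)}\in Y_i$ with

$$W(y^{(i)})\operatorname{dist}(g(y^{(i)}),B)^p\ge L^{-8p}\,W(y)\operatorname{dist}(g(y),B)^p.$$

The points $y^{(1)},\dots,y^{(j-1)},y$ are distinct, and hence $\tau(y)\le L^{8p}/j$. There are at most $k^d$ nonempty layers, so $S_{grid}\le L^{8p+1}(1+d\ln k)$. By Lemma 4, the total sensitivity satisfies

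$$S\le(6k^2d)^p\min\{k^d,\;L^{8p+1}(1+d\ln k)\}.$$

The first term of the minimum gives $S\le k^d(kd)^{O(p)}$. For $k>d$ it also gives $S\le d^{O(pk)}$, because then $k^d\le d^{2k}$. For $k\le d$ we have $L\le d^{O(k)}$, and the second term gives $S\le d^{O(pk)}$.

Finally, apply Lemma 1 with $s=\sigma$ and $\delta=\frac12$. The additional factor $V\log(2S)$ is at most $(kd)^{O(p)}$, which both bounds absorb. $\square$

### 4.3 Lower bounds

**Theorem 4.** *For every $p\geq1$, there are equally weighted sets in $\mathbb R^d$ for which every $\varepsilon$-coreset has at least*

*(a) $\binom dh$ points for $\mathcal N_{diag}$, where $h=\lfloor\log_2(k+1)\rfloor$,*

*(b) $\max\{\binom dk,(k/d)^{d/4}\}$ points for $\mathcal N_{lin}$,*

*(c) $2^{\Omega(d)}$ points for $\mathcal N_{all}$, provided that $\varepsilon<\frac13$.*

*The bounds in (a) and (b) also hold for the total sensitivity, and for the worst-case number of bits of any summary that approximates all costs within a finite factor.*

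*Proof.* Call a set $\mathcal X$ *isolated* if each $x\in\mathcal X$ has a query under which $x$ alone has positive cost. Then every sensitivity is $1$, and every coreset contains all of $\mathcal X$. These queries also distinguish all $2^{|\mathcal X|}$ subsets of $\mathcal X$, which gives the bound on bits. For (a) and (b), it is thus enough to find large isolated sets.

(a) Take all binary vectors with $h$ ones. To isolate $x$, use $A=\operatorname{diag}(x)$. As centers, use the $2^h-1\le k$ binary vectors whose support is a proper subset of the support of $x$.

(b) For $1\le j\le k$, let $\mathcal X_j=\{x\in\mathbb Z_{\ge0}^d:\|x\|_2^2=j\}$. Distinct $x,y\in\mathcal X_j$ satisfy $\langle x,y\rangle\in\{0,\dots,j-1\}$. So $x$ is isolated by $N(v)=|\langle x,v\rangle|$ and the centers $ix/j$ for $0\le i<j$. The set $\mathcal X_k$ contains $\binom dk$ binary vectors.

The cube $\{0,\dots,\lfloor\sqrt{k/d}\rfloor\}^d$ has at least $K=(k/d)^{d/2}$ points, all of squared norm at most $k$. Hence some isolated set has at least $K/(k+1)$ points. Any $k+1$ distinct points are also isolated, by placing centers on all but one of them. The larger of $k+1$ and $K/(k+1)$ is at least $\sqrt K$.

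(c) Take $n=2^{\Omega(d)}$ unit vectors with pairwise inner products in $[-\frac14,\frac14]$, each of weight $1$, and let $Q=\{0\}$. The Euclidean norm shows that a coreset $\mathcal C$ has total weight at most $(1+\varepsilon)n$.

Suppose that $|\mathcal C|\le n/2$, and let $N(v)=\max_{x\in\mathcal X\setminus\mathcal C}|\langle x,v\rangle|$. The cost is at least $n/2$ on $\mathcal X$ and at most $(1+\varepsilon)n/4$ on $\mathcal C$. This violates Definition 1 when $\varepsilon<\frac13$. $\square$

## 5 Conclusion

The distance used for clustering can be chosen after the data has been summarized. For a fixed number of clusters, a coreset of size polynomial in the dimension serves all linear maps. The degree of the polynomial is of order $k$ in general and about $\log_2k$ for feature weights. For arbitrary norms, exponential size is unavoidable.

Three questions remain open. We do not know whether size $d^{O(k)}$ can be reached in polynomial time for fixed $k$. The constant in our exponent is large, whereas the lower bound is only of order $d^k$. Finally, the exponents in Theorems 2 and 4 do not match when $k=d^{1\pm o(1)}$.

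## A Proof of Lemma 1

We use the following result.

**Theorem 5** (Li, Long and Srinivasan [17]). *Let $\alpha,\nu\in(0,\frac12]$, and let $\mathcal F$ be a family of $[0,1]$-valued functions on a finite probability space, of pseudo-dimension at most $V$. A sample of $O\big(\frac1{\alpha^2\nu}(V\log\frac1\nu+\log\frac1\delta)\big)$ independent points has the following property with probability at least $1-\delta$. For every $f\in\mathcal F$, the mean $a$ and the sample mean $\hat a$ satisfy $|a-\hat a|\le\alpha(a+\hat a+\nu)$.*

Queries of cost zero are preserved by every subset. For a query of cost $\phi>0$, let

$$f(x)=\frac{w(x)\operatorname{dist}_N(x,Q)^p}{\phi\,s(x)}\in[0,1].$$

Its mean is $1/S$, and its sample mean is $\beta/S$, where $\beta=\phi^p_{\mathcal C}(N,Q)/\phi$. With $\alpha=\varepsilon/4$ and $\nu=1/(2S)$, Theorem 5 gives $|1-\beta|\le\frac\varepsilon4(\frac32+\beta)$. This implies first $\beta\le2$ and then $|1-\beta|\le\varepsilon$.

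To bound the pseudo-dimension, fix points $x_i$ and thresholds $r_i>0$. Put $\theta_i=(r_is(x_i)/w(x_i))^{1/p}$. Then $f(x_i)\ge r_i$ if and only if

$$N(x_i-q)\ge\phi^{1/p}\theta_i\qquad\text{for all }q\in Q.$$

For $\mathcal N_{lin}$, squaring turns each of these conditions into a linear inequality in $\theta_i^2$ and the $O(d^2)$ monomials of degree at most two in $x_i$. For $\mathcal N_{diag}$, only $O(d)$ monomials occur. For a maximum of $J$ functionals, each condition is a union of $2J$ halfspaces in $(x_i,\theta_i)$.

By Sauer's lemma, a fixed Boolean combination of $K\geq2$ halfspaces in $\mathbb R^{d'}$ has VC dimension $O(d'K\log K)$; see [4]. The three values of $V$ follow. $\square$

## B Proof of Theorem 3

We use linearization, as in [1]. We first show that if $Y$ is a spanner of a set containing $x$, then every query satisfies

$$\operatorname{dist}_N(x,Q)\le\Gamma\eta,\qquad\text{where }\eta=\max_{y\in Y}\operatorname{dist}_N(y,Q).\tag{7}$$

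Take $u$ from Lemma 3. List the numbers $u(q-x)$, $q\in Q$, as $b_1,b_2,\dots$ with $|b_1|\le|b_2|\le\cdots$. It suffices to prove $|b_1|\le2R\,3^D\eta$, so we may assume that $|b_1|>\eta$. The polynomial

$$P(v)=\prod_j(1-v/b_j)^{2^{j-1}}$$

has degree at most $D$.

For $y\in Y$, the number $v=u(y-x)$ is within $\eta$ of some $b_l$, and so $|v|\le2|b_l|$. The quantity $|1-v/b_j|$ is at most $3$ for $j>l$, at most $3|b_l/b_1|$ for $j<l$, and at most $\eta/|b_l|$ for $j=l$. The exponents with $j<l$ sum to less than $2^{l-1}$. Hence

$$|P(v)|\le3^D(\eta/|b_1|)^{2^{l-1}}\le3^D\eta/|b_1|.$$

Since $P(u(y-x))$ is a linear function of $\Psi(y)$, the spanner property gives $1=P(0)\le2R\,3^D\eta/|b_1|$. This proves (7).

Now fix $x$. For a query with $\operatorname{dist}_N(x,Q)>0$, let

$$H=\{y\in\mathcal X:\operatorname{dist}_N(y,Q)\ge\operatorname{dist}_N(x,Q)/\Gamma\}.$$

Choose the query for which $|H|$ is smallest. Then $x\in H$ and $\sigma(x)\le\Gamma^p/|H|$.

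Let $j$ satisfy $2|H|\le2^j<4|H|$. In each repetition for $j$, with probability at least $\frac12$, no other point of $H$ shares the bucket of $x$. In that event, (7) forces $x$ into the spanner. By Hoeffding's inequality, $\pi_j(x)\ge\frac14$ except with probability $e^{-r/8}\le\delta/n$. This gives $s(x)\ge\Gamma^p/|H|\ge\sigma(x)$.

For each $j$ we also have $\sum_x\pi_j(x)\le2^jR$. Therefore

$$\sum_xs(x)\le16\,\Gamma^pR\,\lceil\log_2(2n)\rceil=d^{O(p2^k)}\log n.$$

Running both algorithms with $\delta/2$, Lemma 1 gives the stated size. Each of the $O(r\log n)$ repetitions takes $n\operatorname{poly}(R)$ operations. $\square$

**Reaching the size of Theorem 2.** By Lemma 3, the sensitivities for $\mathcal N_{all}$ are within a factor $(2k^2)^p$ of those for the seminorms $|u(\cdot)|$. Theorem 2 absorbs this factor.

A query of the latter kind is a point $(u,b_1,\dots,b_k)\in\mathbb R^{d+k}$. The hyperplanes $b_i=b_j$ for $i\neq j$, and $2u(y)=b_i+b_j$ for $y\in\mathcal X$ and all $i,j$, cut this space into $(nk)^{O(d+k)}$ cones. On each cone, all distances are linear functions of the query. Maximizing the distance of $x$ subject to cost at most $1$ is therefore a convex program on each cone. One may first apply Theorem 3, which replaces $n$ by the size of its output.

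## C Proof of Corollary 1

(a) We follow the two-grid argument of [3]. For a query of positive cost, let $f_p(x)$ be the share of $x$ in the cost with power $p$. For $p\le p'\le(1+\gamma)p$, we have

$$f_{p'}(x)\le n^\gamma f_p(x).\tag{8}$$

To see this, scale the distances so that their $p$-th powers sum to $1$. The $p'$-th powers are then no larger, and by convexity they sum to at least $n^{1-p'/p}\ge n^{-\gamma}$.

First take a geometric grid of powers with $\gamma=1/\ln n$. By (8), $e$ times the sum of the sensitivities over this grid bounds the sensitivity for every power in $[1,p_{max}]$. By Theorem 2, the total of this bound is $\min\{d^{O(k)},k^{O(d)}\}\log n$.

Next take a grid with $\gamma=\varepsilon/(4\ln n)$ that contains both $1$ and $p_{max}$. By Lemma 1 and a union bound, a sample of the stated size is, with positive probability, an $\frac\varepsilon4$-coreset for all $O(\varepsilon^{-1}\log n)$ powers in this grid.

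If $p$ lies between consecutive grid points $p_1\le p_2$, then (8) gives

$$e^{-\varepsilon/4}f_{p_2}\le f_p\le e^{\varepsilon/4}f_{p_1}.$$

Summing over the coreset with its weights shows that $\phi^p_{\mathcal C}/\phi^p_{\mathcal X}$ lies between $e^{-\varepsilon/4}(1-\frac\varepsilon4)\ge1-\varepsilon$ and $e^{\varepsilon/4}(1+\frac\varepsilon4)\le1+\varepsilon$.

(b) Let $\varepsilon'=\varepsilon/(8p)$. For a seminorm $N$, the set $\{u:|u|\le N\}$ is a symmetric convex body in its linear span. In its own norm, it has an $\varepsilon'$-net $u_1,\dots,u_J$ with $J\le(3/\varepsilon')^d$. The seminorm $N'=\max_j|u_j|$ satisfies $(1-\varepsilon')N\le N'\le N$. So the costs under $N$ and $N'$ agree within a factor $1-\varepsilon/8$.

Hence an $\frac\varepsilon2$-coreset for all maxima of $J$ functionals is an $\varepsilon$-coreset for $\mathcal N_{all}$. Theorem 2 and Lemma 1 provide one of size $(k/\varepsilon)^{O(d)}$. $\square$
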